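# The Multivariate k-Nearest Neighbor Estimate for φ-Mixing Variables: A Corrected Limit Theorem with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for nearest neighbor forecasts rest on a limit theorem. Guégan and Rakotomarolahy (2009) state one for φ-mixing series, together with a mean squared error rate. We show that their statement is false as printed, and we give an elementary proof of a corrected one. We assume a smooth model, a positive design density, moments of order above two and regular weights. The centered and standardized estimate is then asymptotically normal, with no mixing rate, provided its variance does not degenerate. The announced variance is correct when the errors are martingale differences, or when close returns are rare and the mixing is fast enough. In these cases the announced error rate holds for weights whose order matches the smoothness.

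**Keywords:** Multivariate k-nearest neighbor - Asymptotic normality - Mixing time series - Mean squared error - Confidence intervals.

## 1 Introduction

A nearest neighbor forecast selects the past episodes of a series which most resemble the present one, and averages the values which followed them. To attach a confidence interval to this forecast we need its limit law. The difficulty is that the selected dates depend on the whole sample, including the values being averaged.

For independent data, asymptotic normality goes back to Mack (1981) and Stute (1984), and Portier (2021) gives a functional version. For dependent data, Yakowitz (1987) studies the quadratic error, Yoshihara (1988) extends Stute's univariate theorem, and Boente and Fraiman (1990) obtain limit laws for robust estimates with nearest neighbor weights. Gao, Hou and Lin (2026) control the neighbor radius under polynomial or geometric mixing.

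Theorem 2.1 of Guégan and Rakotomarolahy (2009), hereafter GR, concerns a φ-mixing series embedded in dimension $d$, with smoothness $p$ and general weights. It asserts asymptotic normality, the same limit variance as for independent data, and a mean squared error of order $n^{-2p/(2p+d)}$. **This statement cannot be proved as printed, because each of the three assertions has a counterexample.** We prove all three, for every $d$ and $p$, under the corrected hypotheses summarized in the abstract and stated in Section 2.

GR treat three kinds of weights in turn. They apply a covariance bound of Yakowitz (1987) and a limit theorem of Peligrad and Utev (1997) to the responses of the neighbors, as if their dates were not random. Our proof rests on one approximation: in mean square, the estimate is an ordinary sum over a fixed ball. Its law, variance and bias are all read from that sum. The approximation comes from adding up variances over a single finite grid, so we need no chaining and no tightness of a process indexed by the radius, such as Portier (2021) uses. Apart from elementary facts, the only results quoted in the proof are Ibragimov's covariance inequality and Lyapunov's theorem for independent variables.

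The individual devices are known. Comparison with a fixed radius appears in Moore and Yackel (1977) and Portier (2021). The grid is in the manner of Bahadur (1966). Signed rank weights of higher order are used by Samworth (2012).

Section 2 defines the estimate and states the result. Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Regression Estimation by k-Nearest Neighbors

Let $(X_t)$ be a strictly stationary real series. Put
$$Z_t=(X_{t-d+1},\dots,X_t),\qquad Y_t=X_{t+1}.$$
We observe $(Z_t,Y_t)$ for $t=1,\dots,n$. The vector $Z_t$ has density $h$. Given $Z_t=z$, the response $Y_t$ has density $f(y\mid z)$, mean $m(z)$ and variance $v(z)$.

Let $\phi(a)$ be the supremum of $|P(B\mid A)-P(B)|$, where $A$ depends on the pairs $(Z_t,Y_t)$ with $t\le0$, $P(A)>0$, and $B$ depends on those with $t\ge a$. The series is φ-mixing when $\phi(a)\to0$.

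Fix $x\in\mathbb R^d$ and an integer $p\ge1$. As in GR, take
$$Q=\frac{2p}{2p+d},\qquad k=[n^Q].$$
Order the pairs as $(Z_{(i)},Y_{(i)})$ by increasing Euclidean distance $|Z_t-x|$, breaking ties by date. The estimate is
$$m_n(x)=\sum_{i=1}^k w_iY_{(i)}.$$
We consider two families of weights.

1. **Rank weights** are non-random real numbers, depending on $n$, such that, with $w_{k+1}=0$,
$$\sum_{i\le k} w_i\to1,\qquad \sum_{i\le k}|w_i-w_{i+1}|=O(1/k),\qquad k\sum_{i\le k} w_i^2\to\gamma^2 .$$
The middle condition holds for decreasing nonnegative weights with $w_1=O(1/k)$, as used in GR's proof. Uniform weights have $\gamma=1$. Rank weights have *order $p$* if
$$\sum_{i\le k} w_i\,(i/k)^{2l/d}=\mathbf 1\{l=0\}+O(k^{-1/2})\quad\text{for all integers }0\le l<p/2 .$$

2. **Kernel weights** sum to one and are proportional to $K\big((x-Z_{(i)})/R,\,R\big)$, where $R=|Z_{(k)}-x|$. With $\mathbb B$ the closed unit ball, $K$ is bounded and measurable on $\mathbb B\times[0,\infty)$, Lipschitz on $\mathbb B\times[0,1]$, and $\int_{\mathbb B}K(u,0)\,du>0$. It need not vanish on the boundary of $\mathbb B$. GR's exponential weights correspond to $K(u,\rho)=e^{-\rho^2|u|^2}$. If the normalizing sum vanishes, or if some $|w_i|>1$ (which is impossible for $K\ge0$), uniform weights are used instead. We put
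$$\gamma^2=|\mathbb B|\int_{\mathbb B}K(u,0)^2du\Big/\Big(\int_{\mathbb B}K(u,0)\,du\Big)^2 .$$
Kernel weights have *order $p$* if $\int_{\mathbb B}u^\alpha K(u,\rho)\,du=0$ for $\rho\le1$ and all multi-indices with $1\le|\alpha|<p$.

**Theorem 2.1.** *Take rank or kernel weights, and assume that:*

*(i) $(X_t)$ is φ-mixing;*

*(ii) near $x$, the functions $m$ and $h$ are $p$ times continuously differentiable and each $f(y\mid\cdot)$ is continuous, and $h(x)>0$;*

*(iii) for some $q>2$, $E|X_0|^q<\infty$ and $E(|Y_0|^q\mid Z_0=z)$ is bounded near $x$.*

*Put $\sigma_n^2=k\operatorname{Var}m_n(x)$. Then:*

*1. If $\liminf\sigma_n>0$, then $\sqrt k\,(m_n(x)-Em_n(x))/\sigma_n\to_{\mathcal D}\mathcal N(0,1)$.*

*2. Suppose that one of the following conditions holds:*

- *(D1) $E(X_{t+1}\mid X_t,X_{t-1},\dots)=m(Z_t)$;*
- *(D2) $\sum_a\phi(a)^{1/2}<\infty$, and for each $j\ge1$, $P(|Z_j-x|\le\rho\mid|Z_0-x|\le\rho)\to0$ as $\rho\to0$.*

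*Then $\sigma_n^2\to\sigma^2=\gamma^2v(x)$, and*
$$\sqrt{n^Q}\,\big(m_n(x)-Em_n(x)\big)\to_{\mathcal D}\mathcal N(0,\sigma^2).\tag{2.1}$$

*3. If the weights have order $p$, then $Em_n(x)-m(x)=O(n^{-Q/2})$. If (D1) or (D2) also holds, then*
$$E\big[(m_n(x)-m(x))^2\big]=O(n^{-Q}).\tag{2.2}$$

The proof is given in the Appendix.

Relations (2.1) and (2.2) are GR's (2.10) and (2.11). For non-uniform weights, their variance formula also contains the squared bias, which vanishes in the limit. Their assumption that $f$ is bounded is not needed.

GR do not state $h(x)>0$, but their proof divides by $h(x)$. They state no moment condition either, although one is needed for $Em_n(x)$ and $v(x)$ to exist. Assumption (iii) asks for somewhat more than this existence.

Condition (D1) involves no mixing rate. It holds for every Markov process of order $d$. It also holds whenever $X_{t+1}=m(Z_t)+\sqrt{v(Z_t)}\,\nu_{t+1}$ with centered innovations independent of the past, which is the time series form of GR's regression model (2.2). Condition (D2), of a kind familiar from kernel estimation (Robinson, 1983), allows correlated errors.

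For $p\le2$, uniform weights, exponential weights and all even kernels have order $p$. For any $p$, rank weights of order $p$ are given by $w_i=k^{-1}\Pi((i/k)^{2/d})$, where $\Pi$ is the polynomial of degree less than $p/2$ solving
$$\int_0^1\Pi(u^{2/d})\,u^{2l/d}\,du=\mathbf 1\{l=0\},\qquad 0\le l<p/2 .$$
Indeed, this system has an invertible Gram matrix, and the Riemann sums have error $O(1/k)$ because the integrands have bounded variation.

The theorem yields the following confidence interval.

**Corollary 2.1.** *Under the assumptions of part 2, let $\hat\sigma\to\sigma$ in probability, let $B_n\ge|Em_n(x)-m(x)|$, and let $z_{1-\alpha/2}$ be the standard normal quantile. The interval with endpoints*
$$m_n(x)\pm\big(B_n+\hat\sigma z_{1-\alpha/2}/\sqrt k\big)$$
*contains $m(x)$ with probability at least $1-\alpha-o(1)$.*

## 3 Application: Three Counterexamples to the Printed Statement

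In this section $d=1$, $x=0$, and the $\nu_t$ are independent $\mathcal N(0,1)$ variables with density $g$. Each example satisfies all the hypotheses printed in GR, and also (i)-(iii) above, for every $p$.

### 3.1 Normality needs a condition on the weights

Let $X_t=\nu_t$, $w_1=1$ and $w_i=0$ for $i>1$. These weights sum to one, which is all that GR's statement requires. By symmetry $Em_n(0)=0$. Given the date and value of the nearest neighbor, its successor is standard normal, either unconditioned or conditioned to exceed that value in modulus. So $|m_n(0)|$ is stochastically at least $|\nu_0|$, and $\sqrt k\,m_n(0)$ is not tight.

### 3.2 The variance formula needs more than mixing

Toss an independent fair coin at each date, and set $X_t=X_{t-2}$ or $X_t=\nu_t$ accordingly. In the stationary version, the even and odd dates form two independent chains with $\mathcal N(0,1)$ marginals. Once both chains have been refreshed the past is forgotten, so $\phi$ decays geometrically. Moreover $m=0$, $v=1$ and $f(\cdot\mid z)=h=g$.

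Take uniform weights and apply formula (4.7) of the Appendix. There $\zeta_t=I_tX_{t+1}$, where $I_t=\mathbf 1\{|X_t|\le r\}$ has mean $k/n$. At odd lags the covariance is zero, as we see by changing the sign of one chain. At lag $2j$,
$$\frac nk\,E\zeta_0\zeta_{2j}=\frac nk\,E(I_0I_{2j})\,E(X_1X_{2j+1})=\Big(2^{-j}+(1-2^{-j})\frac kn\Big)2^{-j}.$$
Hence $\sigma_n^2\to1+2\sum_{j\ge1}4^{-j}=5/3$. By part 1 of the theorem the limit law is $\mathcal N(0,5/3)$, whereas GR announce $\mathcal N(0,1)$.

### 3.3 The error rate needs a condition on the order

Let $X_{t+1}=\cos X_t+\nu_{t+1}$. The transition density $g(y-\cos z)$ is at least $g(|y|+1)$. So Doeblin's condition holds, and the stationary chain is geometrically φ-mixing. Its density $h(y)=Eg(y-\cos X_0)$ is smooth and positive, and (D1) holds.

Take uniform weights and $p\ge3$. Formula (4.8) of the Appendix, in which $r\asymp k^{-1/(2p)}$, gives
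$$Em_n(0)-m(0)=E(\cos X_0-1\mid|X_0|\le r)+o(k^{-1/2})\sim-r^2/6 .$$
The mean squared error is therefore at least a constant times $n^{-4/(2p+1)}$, which is not $O(n^{-2p/(2p+1)})$. This is the second order bias already known for independent data (Mack, 1981).

## 4 Conclusion

Under (i)-(iii), and for rank or kernel weights, one mean square approximation reduces the nearest neighbor estimate to a stationary sum. Conditions (D1) and (D2) serve only to evaluate the variance of this sum, and the order of the weights serves only to bound its mean. Section 3 shows that the restrictions on weights, dependence and order cannot simply be deleted. We do not claim that they, or the moment condition, are the weakest possible.

## APPENDIX: Proof of Theorem 2.1 and Corollary 2.1

We write $\|\cdot\|$ for the $L^2$ norm and $c,C$ for positive constants, and we take $n$ large. The notation $a_n\lesssim b_n$ means that $a_n=O(n^\epsilon b_n)$ for every $\epsilon>0$. Since $k$ grows as a power of $n$, any negative power of $k$ absorbs this loss.

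We use the inequality of Ibragimov (1962). If $U$ and $U'$ are square integrable functions of the pairs up to date $t$ and from date $t+a$ on, respectively, then
$$|\operatorname{Cov}(U,U')|\le2\phi(a)^{1/2}\|U\|\,\|U'\|.\tag{4.1}$$

The first lemma collects classical facts on φ-mixing sums; see Ibragimov (1962), Peligrad (1985) and Utev (1990). We prove it to keep the argument self-contained.

**Lemma 4.1.** *Assume (i). Let $\xi_t=\psi(Z_t,Y_t)$ be centered and square integrable. Put $S_j=\xi_1+\dots+\xi_j$, $\beta_j=\max_{i\le j}\|S_i\|$ and $\tau=\operatorname{ess\,sup}|\xi_1|$. With constants independent of $\psi$:*

*(a) $\beta_n^2\lesssim nE\xi_1^2$;*

*(b) if $\tau<\infty$, then $P(|S_n|>u(\beta_n+\tau))\le2e^{-cu}$ for all $u>0$ and $n\ge1$;*

*(c) if $\psi$ depends on $n$ and $\tau/\|S_n\|\to0$, then $S_n/\|S_n\|\to_{\mathcal D}\mathcal N(0,1)$.*

**Proof 4.1.** (a) Split a sum of at most $2j$ terms into the first $j$, the next $a$, and the rest. By (4.1),
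$$\beta_{2j}\le\big(2+4\phi(a)^{1/2}\big)^{1/2}\beta_j+a\|\xi_1\|.$$
Choose $a$ so that the factor is at most $2^{(1+\epsilon)/2}$, and iterate.

(b) Now fix $a$ with $\phi(a)\le1/16$. Put $M=\max_{j\le n}|S_j|$ and $\lambda=6\beta_n+a\tau$. Condition on $j$ being the first date with $|S_j|>\lambda$. By Chebyshev's inequality and mixing, $|\sum_{j+a<t\le n}\xi_t|\le2\beta_n$ with conditional probability at least $1/2$, and then $|S_n|>4\beta_n$. Thus
$$P(M>\lambda)\le2P(|S_n|>4\beta_n)\le1/8 .$$
Next, condition on the first date with $|S_j|>u$, where $u\ge0$, and again skip $a$ terms. Since $|S_j|\le u+\tau$,
$$P\big(M>u+\lambda+(a+1)\tau\big)\le\big(\tfrac18+\tfrac1{16}\big)P(M>u).$$
Iteration gives (b).

(c) For $j\le b$, write $S_b$ as $S_j$, plus at most $a$ terms, plus a remainder $S'$. By (4.1), $|ES_jS'|\le\frac12\|S_j\|\|S'\|$, so $\|S_j+S'\|\ge\frac12\|S_j\|$. Hence $\beta_b\le2\|S_b\|+2a\tau$, and (b) gives
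$$E|S_b|^3\le C(\|S_b\|+\tau)^3.\tag{4.2}$$
Let the integers $J,\ell$ tend to infinity so slowly that $J\ell\tau=o(\|S_n\|)$ and $J\phi(\ell)^{1/2}\to0$. As $\|S_n\|\le n\tau$, we have $J\ell=o(n)$. Keep $J$ blocks of length $b=[n/J]-\ell$, separated by gaps of length $\ell$. The discarded terms total at most $J(\ell+1)\tau=o(\|S_n\|)$ in modulus.

By (4.1) the block sums have correlations $o(1/J)$. So $J\|S_b\|^2\sim\|S_n\|^2$ and $\tau=o(\|S_b\|)$. Again by (4.1), applied one block at a time, the characteristic function of their total is within $CJ\phi(\ell)^{1/2}$ of that for independent blocks. By (4.2), the Lyapunov ratio of the independent blocks is $O(J^{-1/2})$. ∎

We now define the fixed ball. Put
$$F(\rho)=P(|Z_0-x|\le\rho),\qquad V_t=nF(|Z_t-x|),\qquad e_t=Y_t-m(x).$$
Each $V_t$ is uniform on $[0,n]$, and $V_{(1)}\le V_{(2)}\le\cdots$. For $0<s\le2k$, define $r_s$ by $nF(r_s)=s$, and put $r=r_k$. Since $F'(\rho)\sim d|\mathbb B|h(x)\rho^{d-1}$ as $\rho\to0$,
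$$r\asymp(k/n)^{1/d}\asymp k^{-1/(2p)},\qquad \frac{d}{ds}\log r_s=O(1/k)\ \text{ on }[k/2,2k].\tag{4.3}$$
By (ii) and (iii),
$$|E(e_t\mid Z_t)|\le Cr\quad\text{and}\quad E(|e_t|^q\mid Z_t)\le C\qquad\text{on }\{V_t\le2k\}.\tag{4.4}$$

For rank weights, put
$$K_t(s)=\mathbf 1\{V_t\le s\}\quad(s\in\mathbb R),\qquad W_t=k\,w_{\lceil V_t\rceil}\mathbf 1\{V_t\le k\}.$$
For kernel weights, put
$$K_t(s)=K\Big(\frac{x-Z_t}{r_s},r_s\Big)\mathbf 1\{V_t\le s\},\qquad\kappa=\frac nkEK_0(k),\qquad W_t=\frac{K_t(k)}\kappa .$$
Given $V_0\le k$, the density of $(x-Z_0)/r$ tends uniformly to the uniform density on $\mathbb B$, so $\kappa$ has a positive limit. In both cases $W_t$ is a function of $Z_t$ alone, and
$$|W_t|\le C\,\mathbf 1\{V_t\le k\},\qquad \frac nkEW_0^2\to\gamma^2 .$$

**Lemma 4.2.** *For rank or kernel weights, under (i)-(iii),*
$$\Delta=\sum_{i\le k}w_ie_{(i)}-\frac1k\sum_{t\le n}W_te_t\qquad\text{satisfies}\qquad\|\Delta\|=o(k^{-1/2}).$$

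**Proof 4.2.** *Step 1: locating the neighbors.* Let $L=\lceil k^{1/2+1/(10p)}\rceil$. Then $L=O(k^{3/5})$ and $rL=O(k^{1/2-2/(5p)})$. Let $\Omega$ be the event that the sum $\sum_tK_t(k)$ and the counts $\sum_t\mathbf 1\{V_t\le i\}$, $i=1,\dots,2k$, all differ from their means by less than $L$.

By Lemma 4.1(a) and (b), $P(\Omega^c)$ decays faster than any power of $n$. Since $|\Delta|\le C\sum_t|e_t|$, Hölder's inequality gives
$$\|\Delta\mathbf 1_{\Omega^c}\|\le CnP(\Omega^c)^{1/2-1/q}=o(k^{-1/2}).$$
On $\Omega$, the counts show that $j-L<V_{(j)}\le j+L$ for every $j\le k$.

*Step 2: the grid.* Take any $j\le k$ for rank weights, and $j=k$ for kernel weights. We compare
$$\hat T_j=\sum_{i\le j}K_{(i)}(V_{(j)})\,e_{(i)}\qquad\text{with}\qquad T(s)=\sum_{t\le n}K_t(s)\,e_t .$$
For $j-L\le s\le s''\le s'\le j+2L$, the Lipschitz property and (4.3) give
$$|K_t(s'')-K_t(s)|\le D_t(s,s'):=C\Big(\mathbf 1\{s<V_t\le s'\}+\frac{s'-s}k\,\mathbf 1\{V_t\le2k\}\Big).\tag{4.5}$$
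The variable $D_t(s,s')$ is bounded, vanishes when $V_t>2k$, and has mean at most $C(s'-s)/n$.

Cover $(j-L,j+L]$ by $O(k^{1/5})$ consecutive cells $(s,s+\eta]$ of length $\eta=k^{2/5}$, starting at $j-L$. Suppose that $V_{(j)}$ lies in $(s,s+\eta]$. However ties are broken, the first $j$ neighbors include every date with $V_t\le s$ and no date with $V_t>s+\eta$. Therefore
$$|\hat T_j-T(s)|\le U(s):=\sum_tD_t(s,s+\eta)\,|e_t| .$$
So on $\Omega$, with maxima over the left endpoints of the cells,
$$|\hat T_j-T(j)|\le\max_s|T(s)-T(j)|+\max_sU(s).$$

The right side no longer involves the ranking of the sample. By (4.4) and (4.5), $T(s)-T(j)$ has mean $O(rL)$ and $U(s)$ has mean $O(\eta)$. By Lemma 4.1(a), each has variance $\lesssim L$. We subtract the means and bound each squared maximum by the sum of the squares. This gives, uniformly in $j$,
$$\|(\hat T_j-T(j))\mathbf 1_\Omega\|\lesssim rL+\eta+(k^{1/5}L)^{1/2}=O\big(k^{1/2-2/(5p)}+k^{2/5}\big).\tag{4.6}$$
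In particular, the left side is $o(\sqrt k)$.

*Step 3: the weights.* For rank weights, summation by parts gives
$$\Delta=\sum_{j\le k}(w_j-w_{j+1})\big(\hat T_j-T(j)\big).$$
The result follows from (4.6) and $\sum_j|w_j-w_{j+1}|=O(1/k)$.

For kernel weights, work on $\Omega$, where $R=r_{V_{(k)}}$. The normalizing sum is $H=\sum_{i\le k}K_{(i)}(V_{(k)})$. As in Step 2, both $H$ and $\sum_tK_t(k)$ are within $\sum_tD_t(k-L,k+L)$ of $\sum_tK_t(k-L)$. By the bounds on the counts this distance is $O(L)$, so $H=\kappa k+O(L)$. The fallback to uniform weights thus does not occur, and
$$|\Delta|=\Big|\frac{\hat T_k}H-\frac{T(k)}{\kappa k}\Big|\le\frac Ck|\hat T_k-T(k)|+\frac{CL}{k^2}|T(k)| .$$
The first term is controlled by (4.6). By (4.4) and Lemma 4.1(a), $\|T(k)\|\lesssim kr+\sqrt k=O(kr)$. So the second term has norm $\lesssim rL/k$, and this norm is $o(k^{-1/2})$. ∎

**Proof 4.3 (Theorem 2.1).** *1. Normality.* Put $\varepsilon_t=Y_t-m(Z_t)$ and $\zeta_t=W_t\varepsilon_t$, so that $E\zeta_t=0$. The difference $m_n(x)-\sum_iw_ie_{(i)}=m(x)\sum_iw_i$ is not random. By Lemma 4.1(a), $\sum_tW_t(m(Z_t)-m(x))$ has variance $\lesssim kr^2$, and this variance is $o(k)$. Lemma 4.2 therefore gives
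$$\Big\|\sqrt k\,\big(m_n(x)-Em_n(x)\big)-k^{-1/2}\sum_t\zeta_t\Big\|\to0 .$$
In particular,
$$\sigma_n=\Big(\frac nkE\zeta_0^2+2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\frac nkE\zeta_0\zeta_j\Big)^{1/2}+o(1).\tag{4.7}$$

Let $\xi_t$ be $k^{-1/2}\zeta_t\mathbf 1\{|\varepsilon_t|\le k^{1/4}\}$ minus its mean, and let $S_n=\sum_t\xi_t$. By Lemma 4.1(a) and (4.4),
$$\Big\|k^{-1/2}\sum_t\zeta_t-S_n\Big\|^2\lesssim\frac nkE\big(\zeta_0^2\,\mathbf 1\{|\varepsilon_0|>k^{1/4}\}\big)=O(k^{-(q-2)/4}).$$
So $\sqrt k\,(m_n(x)-Em_n(x))-S_n\to0$ in $L^2$, and $\|S_n\|=\sigma_n+o(1)$. Since $|\xi_t|\le Ck^{-1/4}$, Lemma 4.1(c) proves part 1.

*2. Variance.* As $z\to x$, Scheffé's lemma gives $f(\cdot\mid z)\to f(\cdot\mid x)$ in $L^1$. With the bounded $q$-th moments, this yields $v(z)\to v(x)$. Hence $(n/k)E\zeta_0^2\to\gamma^2v(x)$. This limit is positive, because $\gamma^2\ge1$ by the Cauchy-Schwarz inequality and because a law with a density has positive variance.

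Under (D1), $E\zeta_0\zeta_j=0$ for every $j\ge1$. Under (D2), we use (4.1) and Hölder's inequality, together with $E|\zeta_0|^q\le Ck/n$:
$$\frac nk|E\zeta_0\zeta_j|\le C\min\Big\{\phi(j)^{1/2},\ P(V_j\le k\mid V_0\le k)^{1-2/q}\Big\}.$$
The first bound is summable, and the second tends to zero for each $j$. By dominated convergence, the sum over $j$ in (4.7) tends to zero. In both cases $\sigma_n^2\to\gamma^2v(x)>0$, and part 1 gives (2.1).

*3. Bias.* Taking expectations in Lemma 4.2, we obtain
$$Em_n(x)=m(x)\sum_iw_i+b_n+o(k^{-1/2}),\qquad b_n=\frac nkE\big[W_0\,(m(Z_0)-m(x))\big].\tag{4.8}$$
Weights of order $p$ have $\sum_iw_i=1+O(k^{-1/2})$, so it remains to show that $b_n=O(k^{-1/2})$. Recall that $r^p\asymp k^{-1/2}$. Put $G=(m-m(x))h$, which is $C^p$ near $x$ and vanishes at $x$.

For kernel weights, Taylor's formula and the vanishing moments give
$$b_n=\frac{nr^d}{\kappa k}\int_{\mathbb B}K(u,r)\,G(x-ru)\,du=O(r^p).$$

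For rank weights, let $\bar G(\rho)$ and $\bar h(\rho)$ be the averages of $G(x+\rho\theta)$ and $h(x+\rho\theta)$ over unit vectors $\theta$. Both are even $C^p$ functions near $0$, and
$$E\big(m(Z_0)-m(x)\ \big|\ |Z_0-x|=\rho\big)=\bar G(\rho)/\bar h(\rho).$$
Moreover
$$F(\rho)^{1/d}=\rho\Big(d|\mathbb B|\int_0^1t^{d-1}\bar h(t\rho)\,dt\Big)^{1/d}$$
extends to an odd $C^p$ function with positive derivative at $0$. So $\bar G/\bar h$ is an even $C^p$ function of $F^{1/d}$, vanishing at $0$. By Taylor's formula there are constants $a_l$ such that
$$E\big(m(Z_0)-m(x)\mid V_0=s\big)=\sum_{1\le l<p/2}a_l\,(s/n)^{2l/d}+O(r^p),\qquad0<s\le k .$$
Integrate over $(i-1,i]$, multiply by $w_i$ and sum over $i$. Since $|w_i|\le C/k$ and the powers are monotone,
$$b_n=\sum_{1\le l<p/2}a_l\Big(\frac kn\Big)^{2l/d}\Big(\sum_iw_i(i/k)^{2l/d}+O(1/k)\Big)+O(r^p)=O(k^{-1/2}).$$

The squared bias is thus $O(1/k)$. Under (D1) or (D2) the variance is $O(1/k)$ as well, which proves (2.2). ∎

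**Proof 4.4 (Corollary 2.1).** The interval contains $m(x)$ whenever $\sqrt k\,|m_n(x)-Em_n(x)|\le\hat\sigma z_{1-\alpha/2}$. By (2.1) and the consistency of $\hat\sigma$, the probability of this event tends to $1-\alpha$. ∎
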